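# Free Independence without Unitary Design from Logarithmic-Depth Random Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary designs and free independence are two ways of saying that a quantum evolution looks random. A $k$-design on $N\ge k$ qubits needs circuit depth $\Omega(k/\log N)$. We prove that freeness is much cheaper. For large $N$, circuits of Haar-random two-qubit gates on random perfect matchings reproduce, at depth $O(\log N)$, the free probability value of every out-of-time-ordered correlator (OTOC) of order $k\le N^\gamma$, where $\gamma>0$ is a small absolute constant. The observables are arbitrary operators of norm at most one, fixed independently of the circuit. They may be local or global, with or without trace. The error is additive and inverse polynomial in mean square. The depth is optimal up to a constant, and the same circuits are not designs beyond order $O(\log^2N)$. The proof uses only two-replica information about the circuit. It also shows that any three independent 2-designs, separated by two layers of random single-qubit rotations, generate freeness to polynomial order.

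## I. Introduction

A Haar-random unitary $U$ makes $A_U=U^\dagger AU$ asymptotically *free* from any fixed operator $B$ [2,3]. The higher-order OTOCs $\langle(A_UB)^k\rangle$ are then universal functions of the separate moments of $A$ and $B$. This structure underlies the full eigenstate thermalization hypothesis [4], and it has been proposed as a counterpart of unitary $k$-designs [5]. Its onset in time has been computed in special solvable circuits [6,7].

Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi [1] asked how freeness is related to approximate designs, and what makes it appear at finite times. They showed that random matrix product unitaries of polynomial bond dimension free local, finite-trace observables. Their analysis points to a time scale that depends on $k$. They also suggested that OTOCs of traceless or global observables may witness the complexity of deep circuits.

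Ordinary approximate designs do not imply freeness, since they can form before light cones meet [1,8]. *Strong* designs, which tolerate queries to $U^\dagger$, do imply it, and they now have efficient constructions [9–11]. The depth of designs has recently been sharpened further [12]. However, every argument that passes through a $k$-design inherits a counting bound [13], which makes the depth grow almost linearly with $k$.

In this work we show that this cost is not a cost of freeness. In all-to-all random circuits, *all orders up to a small power of $N$ become free together, in a constant multiple of the scrambling time* (Theorem 1). At those orders, the design depth is exponentially larger. We also obtain a general implication from designs to freeness in which only second moments enter (Theorem 2). Table I compares these results with earlier ones.

| Ensemble | Observables | Order | Cost |
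|---|---|---|---|
| Random matrix product unitaries [1] | local, finite trace | fixed $k$ | bond dimension $\mathrm{poly}(N)$ |
| Strong designs from all-to-all Haar gates [9] | all | growing $k$ | depth $O(k\,\mathrm{polylog}(k)\log N+\log^2N)$ |
| Ancilla-free strong designs [10] | all | fixed $k$ | depth $O(\log N)$ |
| **Random matching circuits (Theorem 1)** | **all** | $k\le N^\gamma$ | **depth $O(\log N)$** |
| **1D brickwork (from Theorem 2)** | **all** | $k\le N^{1/81}$ | **depth $O(N)$** |

*Table I. Resources sufficient for free OTOCs, at fixed additive accuracy and large $N$.*

The proof is a ping-pong argument in the Fourier space of $2N$ rotation angles. Using Fourier modes as a record of past operations is borrowed from compressed oracles and path recording [16,17]. There, each operation leaves its own entry in an exponentially large table. Here, all operations write to the same $2N$ counters. The new step is an uncertainty relation (Lemma 3), which shows that these counters still identify the most recent operation.

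## II. From Free Probability to Operator Spreading

### A. Free Independence

Let $D=2^N$, $\langle X\rangle=\mathrm{tr}[X]/D$ and $\|X\|_p=\langle|X|^p\rangle^{1/p}$. We write $\|X\|$ for the operator norm and call $X$ a *contraction* if $\|X\|\le1$. Unlabelled constants $C,c'>0$ are absolute and may change from line to line. Throughout, $N$ is sufficiently large.

Two algebras are free if every alternating product of their traceless elements is traceless. In the free product of two copies of the $D\times D$ matrices, the trace of $A_1B_1\cdots A_kB_k$ is [3]

$$
\mathcal C^{(k)}_{\rm FP}=\sum_{\pi\in NC(k)}\kappa_\pi(A_1,\dots,A_k)\,\langle B_1,\dots,B_k\rangle_{\pi^*}.
$$

Here $\kappa_\pi$ are free cumulants and $\pi^*$ is the Kreweras complement. For a random unitary $U$, define

$$
\varepsilon_k(U)=\sup\Big(\mathbb E\,\big|\langle U^\dagger A_1UB_1\cdots U^\dagger A_kUB_k\rangle-\mathcal C^{(k)}_{\rm FP}\big|^2\Big)^{1/2},\tag{1}
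$$

where the supremum runs over deterministic contractions $A_i,B_i$. This controls both the averaged OTOC and its circuit-to-circuit fluctuations. Multiplying $U$ by an independent unitary cannot increase $\varepsilon_k$, because that unitary can be absorbed into the observables.

### B. Spread Operators

Let $|P|$ be the weight of a Pauli string $P$. Let $T_{<v}$ be the part of the Pauli expansion of $T$ with weight below $v$. We will use the channel

$$
\mathcal D(T)=\frac1N\sum_{j=1}^NZ_jTZ_j .
$$

It acts as $\mathcal D(P)=\beta(P)P$, where the *bias* $\beta(P)$ equals $1-2n_{XY}/N$ and $n_{XY}$ counts the $X$ and $Y$ factors of $P$. For uniformly random $P$, the bias is distributed as the mean $\bar z$ of $N$ independent signs, and

$$
\mathbb E\,\bar z^{\,2r}\le(2r/N)^r.\tag{2}
$$

Fix a constant $\theta\in(0,1/9]$ and put $\delta=N^{-\theta}$. We call a random contraction $c$ **spread** if

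$$
\mathbb E\|\mathcal D^r(c)\|_2^2\le\delta^r\qquad\text{for all integers }1\le r\le N^{1/4}.\tag{3}
$$

We call a random unitary $V$ **spreading** if, for the same $r$, for both $G=V$ and $G=V^\dagger$, and for every fixed $T$ with $\|T\|_2\le1$,

$$
\mathbb E\|\mathcal D^r(G^\dagger TG)\|_2^2\le\delta^r+\|T_{<r/4}\|_2^2.\tag{4}
$$

Both are conditions on second moments.

## III. Freeness at the Scrambling Time

For even $N$, a *random matching circuit* is a product of independent layers. Each layer pairs the qubits uniformly at random and applies an independent Haar gate to each pair.

**Theorem 1.** *There are absolute constants $\gamma,C,N_0>0$ with the following property. Let $N\ge N_0$ be even and let $e^{-N^\gamma}\le\varepsilon\le1$. A random matching circuit $U$ of depth at least $C\log(N/\varepsilon)$ satisfies $\varepsilon_k(U)\le\varepsilon$ for all $k\le N^\gamma$.*

The general statement concerns unitaries of the form

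$$
U=V_3\,R_2\,V_2\,R_1^\dagger\,V_1,\qquad R_s=\exp\Big(i\sum_{j=1}^N\phi_{s,j}Z_j\Big).\tag{5}
$$

The angles $\phi_{s,j}$ are uniform on $[0,2\pi)$, and all angles and blocks $V_i$ are independent.

**Theorem 2.** *Suppose the two-fold twirl of each $V_i$ is within $4^{-N}$ of the Haar twirl in the $2\to2$ norm. Then, for sufficiently large $N$, the unitary (5) satisfies $\varepsilon_k(U)\le e^{-N^{1/9}}$ for all $k\le N^{1/81}$.*

In particular, the $V_i$ may be random Clifford unitaries.

A circuit of Haar gates, cut into three blocks that each act on every qubit, has the distribution (5), because the gates absorb the rotations. The two-fold twirl of one-dimensional Haar brickwork has a constant spectral gap [13,20]. Theorem 2 therefore applies to brickwork circuits of depth $O(N)$.

### A. Recording the Last Operator

Put $F_1=\mathbb 1$ and $F_2=V_2$. Define *letters of type* $s\in\{1,2\}$ by

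$$
\iota_s(c)=F_s^\dagger R_s^\dagger\,c\,R_sF_s .
$$

Conjugation by $R_1^\dagger V_1$ sends $U^\dagger AU$ to $\iota_2(V_3^\dagger AV_3)$ and $B$ to $\iota_1(V_1BV_1^\dagger)$. Each OTOC is thus the trace of an alternating word in these letters.

We regard random matrices as vectors with norm $\|Y\|_{\mathbb E}^2=\mathbb E\langle Y^\dagger Y\rangle$, where $\mathbb E$ averages over all blocks and angles. On this space, define the momenta $\xi_{s,j}=-i\,\partial/\partial\phi_{s,j}$ and the *pointers*

$$
u_s=\frac1N\sum_j(F_s^\dagger Z_jF_s)\,\xi_{s,j},
$$

with matrices acting by left multiplication. Each pointer is self-adjoint. On a Fourier mode $e^{i\xi\cdot\phi}F_s^\dagger|z\rangle\langle y|$, with $z\in\{\pm1\}^N$, it has eigenvalue $z\cdot\xi_s/N$.

We say that $Y$ has *degree* at most $K$ if all its modes obey $|\xi_{s,j}|\le K$. A word of $n$ letters has degree at most $2n$. On functions of degree at most $K$, the momenta and pointers have norm at most $K$. Bernstein's inequality, applied to matrix elements, also gives the pointwise bound

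$$
\sup_\phi\|\xi_{s,j}Y\|\le K\sup_\phi\|Y\|.\tag{6}
$$

The meaning of the pointer is as follows. A letter of type $s$ that takes $z$ to $z'$ adds $z-z'$ to $\xi_s$. If $z'$ is uncorrelated with $z$ and with the previous value of $\xi_s$, then afterwards $u_s\approx-1$. The identity matrix has $u_s=0$. We will show that a word stays near $u_s=-1$, where $s$ is the type of its leftmost letter. It is then nearly orthogonal to the identity.

### B. An Uncertainty Relation

**Lemma 3.** *Let $V_2$ be spreading, and let $c$ be a spread contraction depending only on $V_1,V_3$. Let $Y$ be any random contraction of degree at most $K$, with $K\ge1$. For $s\ne s'$ and $1\le r\le N^{1/4}$,*

$$
\big\|(u_s+1)^r\,\iota_s(c)\,u_{s'}^r\,Y\big\|_{\mathbb E}\le2\,(2K^2\delta^{1/4})^r.\tag{7}
$$

No independence is assumed for $Y$. In the application, it contains many earlier uses of the same circuit.

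*Proof.* For a tuple of sites $J$, write $Z^J$ and $\xi_s^J$ for the corresponding products. We have $\xi_{s,j}R_s^{\pm1}=R_s^{\pm1}(\xi_{s,j}\pm Z_j)$. Hence, for any $y$,

$$
\begin{aligned}
R_sF_s\,(u_s+1)^r\iota_s(c)\,y
&=\operatorname*{avg}_{J\in[N]^r}Z^Jc\,R_s\prod_{j\in J}(Z_j+\xi_{s,j})\,F_sy\\
&=\sum_{a+b=r}\binom ra\operatorname*{avg}_{J\in[N]^b}Z^J\,\mathcal D^a(c)\,R_sF_s\,\xi_s^Jy .
\end{aligned}
$$

Insert $y=u_{s'}^rY$, and set

$$
x=\mathcal D^a(c)R_s,\qquad G=F_sF_{s'}^\dagger\in\{V_2,V_2^\dagger\},\qquad Y_J=F_{s'}\xi_s^JY .
$$

The matrix $x$ is a contraction. It is independent of $G$ and does not involve $\phi_{s'}$. Apart from its binomial coefficient, the $(a,b)$ term is

$$
X=\operatorname*{avg}_{I\in[N]^r}\xi_{s'}^I\Big[\operatorname*{avg}_{J\in[N]^b}Z^JxGZ^IY_J\Big].
$$

It suffices to show $\|X\|_{\mathbb E}\le2K^{2r}\delta^{r/4}$.

If $a>r/2$, then (6) and (3) give $\|X\|_{\mathbb E}\le K^{2r}\|x\|_{\mathbb E}\le K^{2r}\delta^{r/4}$.

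Now let $b\ge r/2$. Bound $\xi_{s'}^I$ by $K^r$, apply Cauchy–Schwarz to the average over $I$, and expand the square. The average over $I$ then produces $\mathcal D^r$. With $T_{JJ'}=x^\dagger Z^JZ^{J'}x$, we get

$$
\begin{aligned}
\|X\|_{\mathbb E}^2&\le K^{2r}\operatorname*{avg}_{J,J'}\mathbb E\big\langle Y_J^\dagger\,\mathcal D^r(G^\dagger T_{JJ'}G)\,Y_{J'}\big\rangle\\
&\le K^{4r}\Big(\delta^r+\operatorname*{avg}_{J,J'}\mathbb E\|(T_{JJ'})_{<r/4}\|_2^2\Big)^{1/2}.
\end{aligned}\tag{8}
$$

The second line uses $\|Y_J\|\le K^b$ from (6), followed by (4) conditionally on $x$.

It remains to bound the low-weight part. For $S\subseteq[N]$, the probability that $Z^JZ^{J'}=Z^S$ equals $\mathbb E[\bar z^{\,2b}\prod_{j\in S}z_j]$. By (2), this is at most $(2r/N)^{r/2}$. For each Pauli string $P$, Parseval's identity then gives

$$
\operatorname*{avg}_{J,J'}|\langle PT_{JJ'}\rangle|^2\le(2r/N)^{r/2}\sum_S|\langle Z^SxPx^\dagger\rangle|^2\le(2r/N)^{r/2}.
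$$

At most $(4N)^{r/4}$ strings have weight below $r/4$. The last term in (8) is therefore at most $(16r^2/N)^{r/4}\le(2N^{-1/8})^r\le\delta^r$. ∎

### C. OTOCs of Spread Observables

**Proposition 4.** *Let $V_2$ be spreading. Let $c_1,\dots,c_n$ be spread contractions depending only on $V_1,V_3$, with $1\le n\le4N^{\theta/9}$. For alternating types $s_1,\dots,s_n$,*

$$
\Big(\mathbb E\,\big|\langle\iota_{s_n}(c_n)\cdots\iota_{s_1}(c_1)\rangle\big|^2\Big)^{1/2}\le6n\,e^{-N^{1/8}}.
$$

*Proof.* Put $K=2n$ and $\rho=\lceil N^{1/8}\rceil$. For large $N$,

$$
56K^2\delta^{1/4}\le\tfrac12,\qquad64\rho K^2\le N^{1/4}.\tag{9}
$$

Let $Y_t=\iota_{s_t}(c_t)\cdots\iota_{s_1}(c_1)$. Let $\Pi_s$ be the spectral projector onto $|u_s+1|>1/2$, and put $e_t=\|\Pi_{s_t}Y_t\|_{\mathbb E}$. For every $r$ and every $y$,

$$
\|\Pi_sy\|_{\mathbb E}\le2^r\|(u_s+1)^ry\|_{\mathbb E}.\tag{10}
$$

For the first letter, $(u_s+1)^r\iota_s(c)=\iota_s(\mathcal D^r(c))$. Taking $r=2\rho$ gives $e_1\le(4\delta)^\rho\le e^{-\rho}$.

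For later letters we use a polynomial filter. With $m=32\rho K^2$, define

$$
h(u)=\Pr\big[\mathrm{Bin}(m,u^2/K^2)\ge\rho\big]=\sum_{j=\rho}^m(-1)^{j-\rho}\binom{j-1}{\rho-1}\binom mj\frac{u^{2j}}{K^{2j}} .
$$

It has three properties.

1. On $[-K,K]$ we have $0\le h\le1$.
2. For $1/2\le|u|\le K$ the binomial has mean at least $8\rho$, so Chernoff's bound gives $1-h(u)\le e^{-\rho}$.
3. We can write $h(u)=\sum_{r=2\rho}^{2m}h_ru^r$ with $|h_r|\le14^r$, since $|h_{2j}|\le(64\rho)^j/j!\le(64e)^j$ for $j\ge\rho$.

Let $s'=s_t$ and $s=s_{t+1}$. Split

$$
Y_t=(1-h(u_{s'}))Y_t+h(u_{s'})Y_t .
$$

By properties 1 and 2, the first part has norm at most $e_t+e^{-\rho}$. Applying $\Pi_s\iota_s(c_{t+1})$ cannot increase this norm.

For the second part, expand $h$ in monomials. To the monomial of degree $r$, apply (10) *with that same $r$*, and then Lemma 3. By (9), the lemma covers all these degrees, and

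$$
e_{t+1}\le e_t+e^{-\rho}+2\sum_{r\ge2\rho}(56K^2\delta^{1/4})^r\le e_t+5e^{-\rho}.\tag{11}
$$

Thus $e_n\le5ne^{-\rho}$. The coefficient of $e_t$ in (11) is exactly one, which is why words of polynomial length can be handled.

Finally, let $f=\langle Y_n\rangle\mathbb 1$. It has degree at most $K$, and in each of its Fourier modes the label $z$ is uniform. Hoeffding's inequality gives $\|(1-\Pi_{s_n})f\|_{\mathbb E}\le e^{-N/16K^2}\|f\|_{\mathbb E}$. Hence

$$
\|f\|_{\mathbb E}^2=\mathbb E\langle f^\dagger Y_n\rangle\le\big(e_n+e^{-N/16K^2}\big)\|f\|_{\mathbb E},
$$

and $N/16K^2\ge\rho$ by (9). ∎

### D. Traceless Observables at Logarithmic Depth

Condition (3) is too strong to apply directly at depth $O(\log N)$. A local operator remains local with inverse polynomial probability, and this violates (3) at large $r$. We show that the offending part can be removed by a correction that is small in *operator norm*.

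For a random matching circuit, the averaged squared Pauli coefficients of an operator evolve by a Markov chain [15]. In each layer, every nonidentity pair is replaced by a uniformly random nonidentity pair. Logarithmic-depth scrambling in such chains is known [10,14]. We need the following tail bounds, proved in Appendix A.

**Lemma 5.** *There are constants $C_1,C_2,\theta_0>0$ such that the following holds for any initial string of weight at least $w\ge1$.*

*(a) Let $w\le v\le N^{0.3}$ be integers. Assume either that $v\le(w\ln N)/96$, or that $w=1$ and $v\le N^{1/16}$. After $\lceil C_1v/w\rceil$ layers, the weight is below $v$ with probability at most $e^{-10v}$.*

*(b) Let $w\le N^{1/4}$. After $L_0=\lceil C_2\ln N\rceil$ layers, $|\beta|>N^{-1/4}$ with probability at most $N^{-\theta_0w}$.*

For random matching circuits, fix $\theta=\min(1/9,\theta_0/5)$. For initial weight at least $r/4$, with $r\le N^{1/4}$, part (b) gives

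$$
\mathbb E\,\beta^{2r}\le N^{-r/2}+N^{-\theta_0r/4}\le\delta^r .
$$

So a circuit of depth $L_0$ is spreading. Here we use that a random matching circuit and its inverse have the same distribution.

**Lemma 6.** *For each integer $1\le v_0\le N^{1/16}$ there is a depth $L=O(v_0+\log N)$ with the following property. If $V$ is a random matching circuit of depth $L$ and $A$ is a traceless contraction, then there is a spread contraction $c$, depending only on $V$ and $A$, with*

$$
\mathbb E\|c-V^\dagger AV\|\le e^{-v_0}.
$$

*Proof.* We first use the classical duality argument for $\Lambda(p)$ sets [18]. Let $f=\sum_Pf_PP$ contain only weights below $v$. Identify each $P$ with a character $\chi_P$ on $2N$ bits, of degree at most $2|P|$. Put $\hat f=\sum_P|f_P|\chi_P$. Expanding fourth powers and applying Bonami's inequality [19],

$$
\|f\|_4^4\le\mathbb E\hat f^{\,4}\le9^{2v}\|f\|_2^4 .
$$

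Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ now gives $\|f\|_2\le9^v\|f\|_1$.

Let $T$ be a contraction. On the operators $f$ above, the functional $f\mapsto\langle Tf\rangle$ has norm at most $9^v\|T_{<v}\|_2$ with respect to $\|\cdot\|_1$. By Hahn–Banach, there is an operator $E$ with

$$
E_{<v}=T_{<v},\qquad\|E\|\le9^v\|T_{<v}\|_2 .
$$

Choose the one of smallest 2-norm, so that the choice is measurable. Then $T'=(T-E)/(1+\|E\|)$ is a contraction satisfying

$$
T'_{<v}=0,\qquad\|T'-T\|\le2\cdot9^v\|T_{<v}\|_2.\tag{12}
$$

Now evolve $A$ through $\lceil C_1v_0\rceil$ layers and apply (12) with $v=v_0$. Then repeat the following step until $v\ge N^{1/4}$: evolve through $\lceil2C_1\rceil$ layers, double $v$, and apply (12). There are $O(\log N)$ such steps. By Lemma 5(a), the expected total correction is at most

$$
\sum_{v=v_0,2v_0,4v_0,\dots}2\cdot9^ve^{-5v}\le e^{-v_0}.
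$$

The resulting contraction has no weight below $N^{1/4}$. By (4), a final $L_0$ layers make it spread. ∎

### E. Finite-Trace Observables and Proof of the Theorems

Expanding a general OTOC in traceless operators produces exponentially many terms. Done naively, this would amplify the error in Lemma 6. Appendix B avoids the loss and proves the following.

**Proposition 7.** *In (5), let $V_2$ be spreading. Suppose that, for every traceless contraction $A$, each of $V_3^\dagger AV_3$ and $V_1AV_1^\dagger$ is within expected operator-norm distance $\eta$ of a spread contraction depending only on $V_1,V_3$. Then, for $k\le N^{\theta/9}$,*

$$
\varepsilon_k(U)\le20k^5\eta^{1/4}+e^{-N^{1/9}}.\tag{13}
$$

*Proof of Theorem 1.* Let $\gamma=\theta/9$, with $\theta$ as in Sec. III D. Let $v_0=\lceil4\ln(40N/\varepsilon)\rceil$, which is at most $N^{1/16}$. Take $V_2$ of depth $L_0$, and take $V_1,V_3$ of the depth in Lemma 6. The total depth is $O(\log(N/\varepsilon))$.

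Proposition 7 applies with $\eta=e^{-v_0}$. Since $k^5\le N$, each term in (13) is at most $\varepsilon/2$. Further layers cannot increase $\varepsilon_k$. ∎

*Proof of Theorem 2.* Take $\theta=1/9$ and $\|T\|_2\le1$. For Haar-random $G$, the traceless part of $T$ is distributed evenly over the nonidentity strings. By (2),

$$
\mathbb E\|\mathcal D^r(G^\dagger TG)\|_2^2\le|\langle T\rangle|^2+(2r/N)^r .
$$

The left side is the inner product of the twirl of $T\otimes T^\dagger$ with $\sum_P\beta(P)^{2r}P\otimes P$. The latter has normalized 2-norm at most $D$. Replacing the Haar measure by the law of $V_i$ or $V_i^\dagger$ therefore changes the left side by at most $1/D$.

For $r\le N^{1/4}$ we have $(2r/N)^r+1/D\le\delta^r$. Thus each $V_i$ is spreading and maps traceless contractions to spread ones. Apply Proposition 7 with $\eta=0$. ∎

### F. Optimality and Comparison with Designs

The depth $O(\log N)$ cannot be improved. After $L$ layers, $U^\dagger Z_1U$ acts on at most $2^L$ qubits. If $2^L\le N/4$, some site $j$ lies outside this support with probability at least $3/4$. Then $\mathbb E\langle(U^\dagger Z_1UZ_j)^2\rangle\ge1/2$, whereas the free value is zero.

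For designs we recall the counting argument of Ref. [13]. Let $k,L\le N$. Circuits of depth $L$ have a $1/(4k)$-net in operator norm of size $M\le\exp(CNL\log N)$. Consider the projector onto the span of the states $(U'|0\rangle)^{\otimes k}$, with $U'$ in the net.

This projector accepts $k$ copies of any depth-$L$ output with probability at least $15/16$. It accepts $k$ copies of a Haar state with probability at most $M(k/D)^k$. A $k$-design with diamond-norm error at most $1/2$ therefore needs

$$
L=\Omega(k/\log N).
$$

At inverse polynomial accuracy, the circuits of Theorem 1 are thus free to order $N^\gamma$ at a depth where they cannot be designs beyond order $O(\log^2N)$.

## IV. Discussion

These results answer the question of Ref. [1] in two parts. Freeness needs very little design structure, since second moments and two layers of local rotations suffice. Conversely, freeness of polynomial order can hold for all observables long before a design of that order can exist. In particular, no fixed OTOC of order at most $N^\gamma$, measured to inverse polynomial additive accuracy, distinguishes deep random matching circuits from logarithmic-depth ones. This includes traceless and global observables. It is consistent with Ref. [1], whose exponential cost concerns *relative* accuracy for exponentially small correlators.

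High orders also carry spectral information. Let $A,B$ be Hermitian contractions, and apply Theorem 1 to $A_i=e^{itA/k}$ and $B_i=e^{itB/k}$. By the Trotter bound, $\langle e^{it(A_U+B)}\rangle$ agrees with the prediction of free additive convolution up to root-mean-square error $\varepsilon+2t^2/k$. The agreement therefore persists for times $t\ll N^{\gamma/2}$.

The results are asymptotic, and we have not optimized the small exponents. We do not know the largest order that is free at logarithmic depth. Our method needs the word to be short compared with the number of counters, so superpolynomial orders would require a new idea. It would also be interesting to establish the second-moment hypotheses of Proposition 7 on higher-dimensional lattices, at depth proportional to the diameter.

## Appendix A: Calculation of Pauli Weights for Random Matching Circuits

We prove Lemma 5. Suppose the current weight is $w$, and let $M$ count *collisions*, meaning matched pairs with both sites occupied. There are $w-M$ active gates. Each independently outputs weight two with probability $3/5$, which we call a *birth*, and weight one otherwise. So the next weight is

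$$
w'=w-M+\mathrm{Bin}(w-M,3/5),\qquad\mathbb Ew'=\frac85\,w\Big(1-\frac{w-1}{2(N-1)}\Big).
$$

Reveal the partners of the occupied sites one at a time. Changing one choice can be compensated by switching two edges, which changes $M$ by at most two. The Azuma and Hoeffding inequalities give

$$
\Pr[|w'-\mathbb Ew'|\ge x]\le4e^{-c'x^2/w}.\tag{A1}
$$

The mean is at least $1.4w$ for $w\le N/4$, and at least $0.35N$ for $w\ge N/4$. Hence $w'\ge\min(1.2w,N/4)$, except with probability $4e^{-c'w}$. Write $w_t$ for the weight after $t$ layers. If $w_0\ge v$ with $1\le v\le N/4$, summing over layers gives

$$
\Pr\big[w_t\ge\min(1.2^tv,N/4)\text{ for all }t\le N\big]\ge1-Ce^{-c'v}.\tag{A2}
$$

**Part (a).** Let $t=\lceil C_1v/w\rceil$. Under either hypothesis, $t\le N^{1/12}$. By (A2), the probability that the weight exceeds $N^{1/3}$ at some time and still ends below $v$ is at most $Ce^{-c'N^{1/3}}$. We may therefore stop the process when the weight exceeds $N^{1/3}$.

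Before stopping, counting sets of $j$ disjoint occupied pairs gives the conditional bound

$$
\mathbb E\binom Mj\le\frac{(N^{2/3}/2)^j}{j!}\Big(\frac2N\Big)^j=\frac{N^{-j/3}}{j!}.
$$

It follows that $\mathbb E\,N^{M/4}\le\exp(N^{-1/12})$ in each layer. By Markov's inequality, the total number of collisions reaches $j_*=48v/\ln N$ with probability at most $e^{1-12v}$.

Suppose there are fewer than $j_*$ collisions. Then every layer has at least $w/2$ active gates. Under the first hypothesis this holds because $j_*\le w/2$. Under the second, it holds because there is always at least one active gate.

The final weight is $w_0$, minus the number of collisions, plus the number of births. Ending below $v$ thus requires fewer than $v+j_*\le2v$ births among the first $\lceil tw/2\rceil$ active gates. This has probability at most $4^v(0.7)^{tw/2}$, which is at most $e^{-12v}$ for large $C_1$.

Since $v\le N^{0.3}$, the three failure probabilities sum to at most $e^{-10v}$.

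**Part (b).** Apply (a) with $v=\lfloor(w\ln N)/96\rfloor$, and then apply (A2). Except with probability $Ce^{-c'v}$, the weight reaches $N/4$ within $O(\log N)$ layers and stays at least $N/4$ through layer $L_0$.

For the density $x=w_t/N$, the mean update is $f(x)+O(1/N)$, where $f(x)=\frac85x(1-x/2)$. On $[1/4,1]$,

$$
|f(x)-\tfrac34|=\tfrac45\big(\tfrac54-x\big)|x-\tfrac34|\le\tfrac45|x-\tfrac34|.
$$

By (A1), each update is within $N^{-1/3}$ of its mean, except with probability $4e^{-c'N^{1/3}}$. For large $C_2$, the density at time $L_0$ is therefore $3/4+O(N^{-1/3})$.

Given the support, the nonidentity factors are independent and uniform, so $n_{XY}\sim\mathrm{Bin}(w_{L_0},2/3)$. Hence $|\beta|=O(N^{-1/3})$, except with probability $2e^{-c'N^{1/3}}$. As $w\ln N=o(N^{1/3})$, the total failure probability is at most $N^{-\theta_0w}$ for some constant $\theta_0>0$. ∎

## Appendix B: Calculation of OTOCs for Finite-Trace Observables

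We prove Proposition 7. The idea is to express the word using only $O(k^2)$ distinct traceless operators, and then replace these by spread ones.

### 1. Decomposition in the Free Product

Work first in the tracial von Neumann free product, with trace $\tau$. Write the word as $a_{2k}\cdots a_1$, where the $a_t$ are contractions of alternating type. Put

$$
W_t=a_t\cdots a_1,\qquad W_0=1,\qquad\alpha_t=\tau(W_t),\qquad g^\circ=g-\tau(g).
$$

Then $\alpha_{2k}=\mathcal C^{(k)}_{\rm FP}$.

A *reduced word* is a nonempty alternating product of traceless letters. Each $W_{t-1}$ is a scalar plus a sum of reduced words. Let $Q_t$ be what remains of it after deleting the reduced words whose leftmost letter has the type of $a_t$.

For $i\le t$ with $i\equiv t\pmod 2$, define elements of the algebra of $a_t$ by

$$
g_{t,t}=a_t,\qquad g_{t+1,i}=a_{t+1}\sum_j\tau(g_{t,j})\,g^\circ_{j-1,i}\quad(i<t).\tag{B1}
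$$

All other $g_{t,i}$ are zero, so each sum has at most $k$ terms. We claim that

$$
W_t=\sum_ig_{t,i}Q_i.\tag{B2}
$$

This is clear for $t=1$. Assume it up to $t$. The part of $W_t$ beginning with the type of $a_t$ is $\sum_ig_{t,i}^\circ Q_i$. Therefore

$$
Q_{t+1}=\alpha_t+\sum_ig_{t,i}^\circ Q_i,\qquad\alpha_t=\sum_i\tau(g_{t,i})\,\alpha_{i-1}.\tag{B3}
$$

The remainder is

$$
W_t-Q_{t+1}=\sum_j\tau(g_{t,j})(Q_j-\alpha_{j-1})=\sum_{j,i}\tau(g_{t,j})\,g^\circ_{j-1,i}Q_i .
$$

Multiplying by $a_{t+1}$ proves (B2) for $t+1$.

Next we show that

$$
\|g_{t,i}\|\le k.\tag{B4}
$$

The element $g_{t,i}$ depends only on $a_i,\dots,a_t$. Apply (B2) to the word $a_t\cdots a_i$, and take the conditional expectation $\mathsf E$ onto the algebra of $a_t$. This gives

$$
\mathsf E(a_t\cdots a_i)=\sum_lg_{t,l}\,T_{l,i},\qquad T_{l,i}=\tau(a_{l-1}\cdots a_i),\quad T_{i,i}=1,
$$

where $l\ge i$ and both have the parity of $t$.

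The number $T_{l,i}$ is the amplitude for the vector $1$ to return to itself under the successive contractions $a_{i+1}a_i,\dots,a_{l-1}a_{l-2}$. For $l>i$, let $H_{l,i}$ be the first-return amplitude, obtained by inserting the projector onto $1^\perp$ between consecutive contractions. Then $|H_{l,i}|\le1$ and $T=1+TH$. Hence

$$
g_{t,i}=\mathsf E(a_t\cdots a_i)-\sum_{l>i}\mathsf E(a_t\cdots a_l)\,H_{l,i}.
$$

Since $\mathsf E$ is contractive, (B4) follows.

### 2. Evaluation on the Circuit

We may assume $16k^5\sqrt\eta\le1/2$, since otherwise (13) is trivial. From now on, $a_t$, $g_{t,i}$ and $W_t$ denote the corresponding random matrices, in the frame of Sec. III A. The scalars $\alpha_t$ and $\tau(g_{t,i})$ keep their free values.

Apply the hypothesis to each $g^\circ_{t,i}/2k$. This yields matrices $\tilde g_{t,i}$, each equal to $2k$ times a spread letter of the same type. There are at most $2k^2$ of them. By Markov's inequality, the event

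$$
\Omega=\big\{\|\tilde g_{t,i}-g_{t,i}^\circ\|\le2k\sqrt\eta\ \text{ for all }t,i\big\}
$$

has probability at least $1-2k^2\sqrt\eta$. Write $\|Y\|_\Omega=\|1_\Omega Y\|_{\mathbb E}$.

Starting from $X_1=0$, imitate (B3) by defining

$$
\tilde Q_t=\alpha_{t-1}+X_t,\qquad X_{t+1}=\sum_i\tilde g_{t,i}\tilde Q_i,\qquad X'_{t+1}=\sum_i\tau(g_{t,i})X_i .
$$

Put $\tilde W_t=\tilde Q_{t+1}+X'_{t+1}$, so that $\tilde W_0=1$. From (B1) and the scalar identity in (B3),

$$
\tilde W_{t+1}-a_{t+1}\tilde W_t=\sum_i(\tilde g_{t+1,i}-g^\circ_{t+1,i})\tilde Q_i-a_{t+1}\sum_{j,i}\tau(g_{t,j})(\tilde g_{j-1,i}-g^\circ_{j-1,i})\tilde Q_i .
$$

The $a_t$ are contractions, so these errors add. Using (B4),

$$
\|W_t-\tilde W_t\|_\Omega\le8k^5\sqrt\eta\,\max_{i\le t}\|\tilde Q_i\|_\Omega.\tag{B5}
$$

It remains to bound the $\tilde Q_i$. The matrices $X_{t+1}$ and $X'_{t+1}$ are combinations of alternating words of spread letters, and their leftmost letters have opposite types. By induction, the absolute coefficients of each of $\tilde Q_{t+1}$ and $X'_{t+1}$ sum to at most $(3k^2)^t$.

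Adjoints of spread contractions are spread. So every word in $X_{t+1}$, $X'_{t+1}$ and $\tilde Q_{t+1}^\dagger X'_{t+1}$ is a nonempty alternating word of at most $4k$ spread letters. By Proposition 4, the normalized trace of each of these three matrices has root mean square at most

$$
\zeta=24k\,(3k^2)^{4k}e^{-N^{1/8}}\le\tfrac12e^{-N^{1/9}}.
$$

We have $\tilde Q_1=1$. Suppose $\|\tilde Q_i\|_\Omega\le2$ for all $i\le t$. Then (B5) gives $\|\tilde W_t\|_\Omega\le3/2$, and therefore

$$
\|\tilde Q_{t+1}\|_\Omega^2\le\|\tilde W_t\|_\Omega^2+2\zeta\le4 .
$$

This closes the induction.

Finally, $\tilde W_{2k}=\alpha_{2k}+X_{2k+1}+X'_{2k+1}$. The root mean square of $1_\Omega(\langle W_{2k}\rangle-\alpha_{2k})$ is thus at most $16k^5\sqrt\eta+2\zeta$. Outside $\Omega$ the difference is at most two, which contributes at most $2(2k^2\sqrt\eta)^{1/2}$. Adding the two contributions gives (13). ∎
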